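\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\hSigma}{\widehat{\bm\Sigma}_p}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
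\newcommand{\tF}{\widetilde F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The price of adaptation in high-dimensional\\ general linear hypothesis tests with Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized tests of a general linear hypothesis are usually tuned to a prior that describes how the signal is spread over the eigenspaces of the error covariance. We study how much is lost when this prior is unknown. The errors are Gaussian, the number $q$ of contrasts is fixed, the ratio $p/n$ of dimension to residual degrees of freedom tends to $\gamma\in(0,\infty)$, and the covariance spectrum converges and stays away from zero and infinity. The alternatives are Gaussian local priors whose covariance is any continuous function of the error covariance. The benchmark is the best rotation-invariant test that knows the prior. For one rotation-invariant test to reach a prescribed power against all priors, the signal energy must exceed what the benchmark needs by a factor lying between constant multiples of $\sqrt q\,J(2\gamma)^{1/4}$ and $\sqrt q\,J(\gamma)^{1/4}$. Here $J$ is an explicit covering number of the limiting spectrum. The factor is finite if and only if $\gamma$ exceeds an explicit critical value. For spectral densities bounded above and below on an interval it has order $\sqrt q\,(1+1/\gamma)^{1/4}$, while composite tests built from a fixed number of regularized traces pay at least order $\sqrt{q/\gamma}$. We also construct a data-driven test from ridge statistics with complex ridge parameters. It is valid in finite samples and, with a sufficiently small cut-off, attains the optimal order under a regularity condition on the spectrum.
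\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the multivariate linear model
\begin{equation}
\bY=BX+\Sigma_p^{1/2}\bZ ,
\end{equation}
in which $\bY$ is $p\times N$, the design $X$ is $k\times N$ of rank $k$, and $\bZ$ has independent standardized entries. Given a $k\times q$ matrix $C$ of rank $q$, the general linear hypothesis problem is
\begin{equation}
H_0\colon BC=0\qquad\text{vs.}\qquad H_a\colon BC\neq0 .
\end{equation}
It includes the two-sample problem and MANOVA. Let $n=N-k$, let $\hSigma$ be the residual covariance matrix, and put $Q_n=X^T(XX^T)^{-1}C[C^T(XX^T)^{-1}C]^{-1/2}$.

When $p$ is comparable to $n$, the matrix $\hSigma^{-1}$ in the classical criteria is unstable or undefined. \citet{BS96} replaced it by the identity, and \citet{CPPW11} and \citet{LAPPW20} by a ridge inverse. \citet{LAP20} treated general analytic shrinkage functions $f$ through the matrix
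\[
\bM(f)=n^{-1}Q_n^T\bY^Tf(\hSigma)\bY Q_n .
\]
They select $f$ by maximizing local power under a prior for $BC$ whose covariance is a polynomial in $\Sigma_p$. For $p/n\to\gamma<1$ and a given prior, \citet{RL25} solve a corresponding variational problem for the shrinkage function.

In practice the prior is not known, and the best $f$ depends on it. \citet{LAPPW20} and \citet{LAP20} therefore take the maximum of the statistics tuned to a few priors, and \citet{ZZ26} combine the $p$-values of a grid of ridge tests. This leaves three questions. Can a single test compete with the best test for every prior? If so, at what cost? Do composite tests achieve the smallest cost?

We address these questions for Gaussian errors, fixed $q$, $p/n\to\gamma\in(0,\infty)$, and a convergent spectrum bounded away from zero and infinity. The priors are Gaussian, with covariance a continuous function of $\Sigma_p$. After computing the power envelope of rotation-invariant tests, which is our benchmark, we obtain the following results.
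\begin{itemize}
\item[(a)] For every limiting spectrum, the price of adaptation lies between constant multiples of $\sqrt q\,J(2\gamma)^{1/4}$ and $\sqrt q\,J(\gamma)^{1/4}$. The number $J$ counts the parts of the population spectrum that the sample can tell apart. The constants depend only on the level and the target power.
\item[(b)] The price is finite exactly when $\gamma$ exceeds an explicit critical ratio.
\item[(c)] A composite of $r$ regularized trace statistics pays at least a constant multiple of $\{qJ(2\gamma)/r\}^{1/2}$, whatever shrinkage functions it uses.
\item[(d)] An explicit data-driven test is valid in finite samples. For a small enough cut-off, it attains the upper bound in (a) for every spectrum if it is given twice as many residual degrees of freedom as the benchmark. Under a regularity condition it attains the optimal order with no extra data.
\end{itemize}

Several ideas come from earlier work. The cost of adaptation in nonparametric testing was studied by \citet{Sp96}. The exponent $1/4$, and the sparse priors that force it, are familiar from the Gaussian sequence model \citep{Ba02,WWG19}. Power envelopes and optimal spectral statistics for covariance hypotheses were derived by \citet{OMH13} and \citet{Do17}. Our Lemma \ref{lem:diag} is a mean-square form of the eigenvector law of \citet{LP11}; entrywise forms under regularity conditions are in \citet{DLY24}. The step that makes the present problem tractable is an isometry (Lemma \ref{lem:iso}) that turns the scores into positive functions on the boundary of a domain studied by \citet{Bi97}.

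Section \ref{sec:theory} derives the benchmark. Section \ref{sec:price} contains results (a)--(c), and Section \ref{sec:test} contains (d). Section \ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\section{Asymptotic theory}
\label{sec:theory}

We use the following conditions.
\begin{itemize}
\item[\textbf{C1}] (Gaussian errors) The entries of $\bZ$ are i.i.d.\ $\mathcal N(0,1)$.
\item[\textbf{C2}] (Proportional regime) $q$ is fixed, and $p,n\to\infty$ with $p/n\to\gamma\in(0,\infty)$.
\item[\textbf{C3}] (Spectrum) The eigenvalues $\tau_1,\dots,\tau_p$ of $\Sigma_p$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, and their empirical distribution converges weakly to $L$.
\end{itemize}
Let $R_n$ be an $N\times n$ matrix with orthonormal columns and $XR_n=0$, and put $\nu=n+q$. The $p\times\nu$ matrix $\bY_*=\bY[Q_n,R_n]$ has independent columns with covariance $\Sigma_p$. Its mean is $[\theta,0]$, where
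\[
\theta=BC[C^T(XX^T)^{-1}C]^{-1/2}.
\]
A \emph{test} is a function of $\bY_*$ with values in $[0,1]$. It is \emph{invariant} if it is unchanged under $\bY_*\mapsto O\bY_*$ for all orthogonal $O$. Every test based on the matrices $\bM(f)$ and the eigenvalues of $\hSigma$ is invariant. Write
\[
\bW=\nu^{-1}\bY_*\bY_*^T,\qquad \bG=\nu^{-1}\bY_*^T\bY_* .
\]

\subsection{Preliminaries on random matrix theory}
\label{subsec:rmt}

Under \textbf{C1}--\textbf{C3} and $H_0$, the norm of $\bG$ is bounded by a constant with probability tending to one. The spectral distribution of $\bG$ converges to a law $F$ with no atoms in $(0,\infty)$ \citep{Si95,SC95}. Let $m$ be the Stieltjes transform of $F$ and put $w(z)=w_\gamma(z)=-1/m(z)$. With
\[
\mu(ds)=\gamma s^2L(ds),\qquad |\mu|=\mu(\mR),\qquad a=\gamma\int s\,dL(s),
\]
the Mar\v{c}enko--Pastur equation reads
\begin{equation}
\label{eq:MP}
z=w+a+\int\frac{d\mu(s)}{w-s},\qquad w=w(z).
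\end{equation}
For continuous $b$ and $z\in\mC^+$, the deterministic equivalent of the resolvent \citep{LP11,RM11} gives
\begin{equation}
\label{eq:DE}
\frac1p\tr\{b(\Sigma_p)\bW(\bW-zI)^{-1}\}\stackrel{P}{\longrightarrow}\int\frac{t\,b(t)}{t-w(z)}\,dL(t).
\end{equation}

Define
\begin{equation}
\label{eq:c}
c_\gamma(w)=\gamma\int\frac{s^2\,dL(s)}{|w-s|^2}\in(0,\infty],\qquad w\in\mC .
\end{equation}
Up to the shift $a$, \eqref{eq:MP} is the subordination equation for the free convolution of $\mu/|\mu|$ with a semicircle law of variance $|\mu|$. The following facts are therefore contained in \citet{Bi97}.
\begin{itemize}
\item The function $w$ maps $\mC^+$ bijectively onto $\{w\in\mC^+\colon c_\gamma(w)<1\}$ and extends to a homeomorphism of the closures.
\item If $x$ is real and $\im w(x)>0$, then $c_\gamma(w(x))=1$.
\item The function $w(z)-z+a=\int\{s-w(z)\}^{-1}d\mu(s)$ is the Stieltjes transform of
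\[
\tF(dx)=\pi^{-1}\im w(x)\,dx ,
\]
a compactly supported measure of mass $|\mu|$.
\end{itemize}
Write $f_z(x)=(x-z)^{-1}$, and let $L^2_0(F)$ be the space of centered functions in $L^2(F)$.

\begin{lemma}
\label{lem:iso}
There is a unitary map $\calU\colon L^2(\tF)\to L_0^2(F)$, taking real functions to real functions, such that $\calU f_z=w(z)\{f_z-m(z)\}$ for all $z\in\mC\setminus\mR$.
\end{lemma}

\subsection{Asymptotic power under local alternatives}

A \emph{profile} is a continuous function $g$ from $[\tau_-,\tau_+]$ to the nonnegative definite $q\times q$ matrices. Let $e_1,\dots,e_p$ be orthonormal eigenvectors of $\Sigma_p$. The alternative with profile $g$ is
\begin{equation}
\label{eq:prior}
\theta=\sum_{j=1}^pe_j\vartheta_j^T,\qquad \vartheta_j\sim\mathcal N\Big(0,\frac{\sqrt{2n}}{p}\,g(\tau_j)\Big)\ \text{ independent}.
\end{equation}
The resulting law of $\bY_*$ is denoted by $\mP_g$. The polynomial priors of \citet{LAP20} with Gaussian innovations correspond to separable profiles, that is, to a scalar polynomial times a fixed matrix.

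For $x$ with $\im w_\gamma(x)>0$, set
\begin{equation}
\label{eq:Xi}
\kappa_g(x)=\int\frac{g(t)\,dL(t)}{|w_\gamma(x)-t|^2},\qquad
\Xi_\gamma(g)=\Big\{\int\tr\big(\kappa_g^2\big)\,d\tF\Big\}^{1/2}.
\end{equation}
The function $\kappa_g$ is bounded because $c_\gamma(w(x))=1$. The same notation is used for bounded measurable scalar $g$. We write $\langle\kappa_g,\kappa_{g'}\rangle=\int\tr(\kappa_g\kappa_{g'})\,d\tF$, so that $\Xi_\gamma(g)=\|\kappa_g\|$.

For continuous $f$ define
\[
\bT_n(f)=\sqrt{\nu/2}\,\big\{[f(\bG)]_q-\nu^{-1}\tr f(\bG)\,I_q\big\},
\]
where $[\,\cdot\,]_q$ is the leading $q\times q$ block. These are spectral shrinkage statistics, since $f(x)=xf_0(x)$ gives $[f(\bG)]_q=\nu^{-1}Q_n^T\bY^Tf_0(\bW)\bY Q_n$. Let $\bT(f)$ be a centered Gaussian process of symmetric $q\times q$ matrices whose entries on and above the diagonal are independent processes. Their covariance is $\Cov_F(f,f')$ on the diagonal and $\Cov_F(f,f')/2$ off it. Let $\xi_\alpha$ be the upper $\alpha$ quantile of $\mathcal N(0,1)$.

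\begin{theorem}
\label{thm:envelope}
Suppose \textbf{C1}--\textbf{C3} hold, and let $g$ be a profile.
\begin{itemize}
\item[(a)] Under $\mP_g$, jointly for finitely many continuous $f$,
\[
\bT_n(f)\Longrightarrow\bT(f)+\int f\,\calU\kappa_g\,dF ,
\]
where $\calU$ acts entrywise.
\item[(b)] Every sequence of invariant tests $\varphi_n$ with $\limsup\mE_0\varphi_n\le\alpha$ satisfies
\[
\limsup\mE_g\varphi_n\le\Phi\{-\xi_\alpha+\Xi_\gamma(g)\}.
\]
Tests that are linear in finitely many $\bT_n(f)$ come arbitrarily close to this bound.
\end{itemize}
\end{theorem}

\section{The price of adaptation}
\label{sec:price}

Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. Unless stated otherwise, the constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend on $\alpha$ and $\beta$ only. The \emph{price} of a sequence of tests $\varphi=(\varphi_n)$ is
\[
\calP(\varphi)=\inf\big\{\rho>0\colon\ \liminf\mE_g\varphi_n\ge\beta\ \text{ for every profile $g$ with }\Xi_\gamma(g)\ge\rho\big\}.
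\]
The \emph{price of adaptation} $\calP$ is the infimum of $\calP(\varphi)$ over invariant sequences of asymptotic level $\alpha$. These tests may use the eigenvalues of $\Sigma_p$, but not $g$.

A test that knows $g$ needs $\Xi_\gamma(g)=\xi_\alpha+\Phi^{-1}(\beta)$. Multiplying $g$ by a constant multiplies both $\Xi_\gamma(g)$ and the energy $\mE\|\theta\|_F^2$ by that constant. Hence $\calP/\{\xi_\alpha+\Phi^{-1}(\beta)\}$ is the factor by which the signal energy must grow to make up for not knowing the prior.

\subsection{Resolvable parts of the spectrum}

The function $c_\gamma$ is lower semicontinuous, so
\[
D_\gamma=\{w\in\mC\colon c_\gamma(w)>1\}
\]
is a bounded open set. For real $t$ let $d_\gamma(t)=\operatorname{dist}(t,\mC\setminus D_\gamma)$. This function is $1$-Lipschitz in $t$ and nondecreasing in $\gamma$. It plays the role of the resolution of the sample near the population eigenvalue $t$.

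Let $J(\gamma)$ be the smallest number of intervals
\[
[\,t-d_\gamma(t)/2,\ t+d_\gamma(t)/2\,],\qquad t\in D_\gamma\cap\mR,
\]
that cover $\supp L$, with $J(\gamma)=\infty$ if there is no such cover. By compactness, $J(\gamma)$ is finite if and only if $\supp L\subset D_\gamma$. This is equivalent to $\gamma>\gamma_c$, where
\[
\gamma_c=\Big\{\min_{t\in\supp L}\int\frac{s^2\,dL(s)}{(s-t)^2}\Big\}^{-1}\in[0,\infty).
\]

\begin{theorem}
\label{thm:price}
Suppose \textbf{C1}--\textbf{C3} hold.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1]$,
\[
\sqrt{\epsilon q}\;J\big((1+\epsilon)\gamma\big)^{1/4}\ \lesssim\ \calP\ \lesssim\ \sqrt q\;J(\gamma)^{1/4}.
\]
The upper bound is attained by a chi-square test on at most $J(\gamma)$ statistics $\tr\bT_n(f_j)$, with functions $f_j$ that depend on $L$ and $\gamma$.
\item[(b)] $\calP<\infty$ if and only if $\gamma>\gamma_c$.
\end{itemize}
\end{theorem}

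No regularity of $L$ is assumed, and the constants do not depend on $\tau_+/\tau_-$. Part (a) also shows that using only traces, as the Lawley--Hotelling criterion does, gives the best possible dependence on $q$. The integral that defines $\gamma_c$ is the one that decides whether a population spike at $t$ produces a sample outlier \citep{BY12}. Here it is evaluated inside the support of $L$.

\begin{remark}
The lower bounds extend to tests that are not invariant, if size and power are judged in the worst case over the eigenvectors of $\Sigma_p$. It suffices to average the test over the orthogonal group. The factor $\sqrt q$ in the lower bound uses profiles that are not separable. With separable profiles only, the same proof gives the bound without that factor.
\end{remark}

\begin{exa}
\label{exa}
If $\supp L$ is an interval contained in $D_\gamma$, then $J(\gamma)\asymp1+\int_{\supp L}dt/d_\gamma(t)$.
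\begin{itemize}
\item[(a)] \emph{Bounded density.} Let $L$ be supported on a subinterval of $[1/K,K]$, on which it has a density between $1/K$ and $K$. Then, with constants depending also on $K$,
\[
d_\gamma\asymp\min(\gamma,\sqrt\gamma)\ \text{ on }\supp L,\qquad \calP\asymp\sqrt q\,(1+1/\gamma)^{1/4}.
\]
\item[(b)] \emph{Large condition number.} Let $\log t$ be uniform on $[0,\log K]$ under $L$, with $K\ge e$. For $\gamma\le1/2$ one has $d_\gamma(t)\asymp\gamma t/\log K$ on $\supp L$. Hence $\calP\asymp\gamma^{-1/4}\sqrt{q\log K}$ for $\gamma\le1/4$.
\item[(c)] \emph{A phase transition.} Let $L$ have density $3(2-t)^2$ on $[1,2]$. Then $\gamma_c=1/7$, so the price is finite for $\gamma>1/7$ and infinite for $\gamma\le1/7$.
\end{itemize}
\end{exa}

The price increases as $\gamma$ decreases because a larger sample lets the benchmark concentrate on a narrower part of the spectrum.

\subsection{Combination of finitely many prior models}

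\begin{proposition}
\label{prop:composite}
Suppose \textbf{C1}--\textbf{C3} hold, and let $f_1,\dots,f_r$ be continuous. Let $\varphi_n$ reject when the vector $(\tr\bT_n(f_i))_{i\le r}$ falls in a fixed Borel set whose boundary has probability zero under the limiting null law. If $\varphi$ has asymptotic level $\alpha$, then
\[
\calP(\varphi)\gtrsim\sqrt{qJ(2\gamma)/r}.
\]
\end{proposition}

To relate this to existing tests, note the Schur complement identity
\[
[(\bG-zI)^{-1}]_q=-z^{-1}\big\{I_q+\nu^{-1}Q_n^T\bY^T(\tfrac n\nu\hSigma-zI)^{-1}\bY Q_n\big\}^{-1}.
\]
By the delta method, the standardized ridge versions of the likelihood ratio, Lawley--Hotelling and Bartlett--Nanda--Pillai statistics at a parameter $z<0$ equal a multiple of $\tr\bT_n(f_z)$, up to $o_P(1)$. The proposition therefore applies to maxima and Cauchy combinations of a fixed number of them. In Example \ref{exa}(a) such tests pay at least order $\gamma^{-1/2}$ as $\gamma\to0$, while order $\gamma^{-1/4}$ is possible.

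\section{A data-driven test with complex ridge parameters}
\label{sec:test}

The test in Theorem \ref{thm:price} depends on $L$. The following test is computed from the data and a cut-off $y_*>0$. It integrates squared ridge statistics along a curve in the complex plane that is determined by the sample eigenvalues.

\begin{algo}[Integrated complex ridge test]
\label{algo}
\leavevmode
\begin{enumerate}
\item Compute the eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$ of $\bG$, $i\le\nu$. Let $q\pi_i$ be the sum of squares of the first $q$ coordinates of $v_i$.
\item Put $m_n(z)=\nu^{-1}\sum_i(\lambda_i-z)^{-1}$ and $m_n^*(z)=\sum_i\pi_i(\lambda_i-z)^{-1}$.
\item For real $x$, let $z_n(x)$ be the solution in $\mC^+$ of $2z+1/m_n(z)=x$, if it exists. There is at most one. Put $y_n(x)=\im z_n(x)$.
\item Integrating over the $x$ for which a solution exists, compute
\[
\widehat S=\frac{q\nu}{2}\int\Big\{\im\frac{m_n^*(z_n(x))}{m_n(z_n(x))}\Big\}^2\,\frac{\{y_n(x)-y_*\}_+}{y_n(x)^2}\,dx .
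\]
\item Keep the $\lambda_i$ fixed, and replace the $q\pi_i$ by the squared row norms of a uniformly distributed $\nu\times q$ matrix with orthonormal columns. Reject $H_0$ if the observed $\widehat S$ exceeds the upper $\alpha$ quantile of the resulting distribution.
\end{enumerate}
\end{algo}

Step 5 is a rotation calibration in the sense of \citet{La05}.

\begin{theorem}
\label{thm:test}
Let $\varphi$ be the test of Algorithm \ref{algo}.
\begin{itemize}
\item[(a)] Under \textbf{C1}, its size is at most $\alpha$ for all $n$, $p$, $y_*$ and positive definite $\Sigma_p$.
\item[(b)] Suppose \textbf{C1}--\textbf{C3} hold and $J(2\gamma)<\infty$. There are constants $\mathcal K=\mathcal K(\alpha,\beta)$ and $y_0=y_0(L,\gamma)>0$ such that, for each fixed $y_*\in(0,y_0]$, one has $\liminf\mE_g\varphi_n\ge\beta$ for every profile with
\[
\Xi_{2\gamma}(g)\ge\mathcal K\sqrt q\;J(2\gamma)^{1/4}.
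\]
\item[(c)] Suppose in addition that $0<d_{4\gamma}(t)\le R\,d_\gamma(t)$ for all $t\in\supp L$. Then, for $y_*\in(0,y_0]$,
\[
\calP(\varphi)\ \lesssim\ R\sqrt q\;J(2\gamma)^{1/4}\ \lesssim\ R\,\calP .
\]
\end{itemize}
\end{theorem}

In part (b), $\Xi_{2\gamma}$ is the benchmark for an experiment with half as many residual degrees of freedom. The condition in part (c) holds in Example \ref{exa}(a) for all $\gamma$, with $R$ depending only on $K$. It holds in Example \ref{exa}(b) for $\gamma\le1/8$, with an absolute constant $R$.

\section{Discussion}
\label{sec:disc}

The results concern orders of magnitude, and the constants are not sharp. The two bounds in Theorem \ref{thm:price}(a) have the same order when $J(\gamma)\lesssim J(2\gamma)$. They can differ near $\gamma_c$, although part (b) locates the transition exactly. Gaussianity is used for the benchmark and for the finite-sample calibration, and we make no claim for other error laws. The cut-off $y_*$ only has to be small enough, but the threshold $y_0$ depends on the spectrum. We have not studied finite-sample power numerically.

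\appendix
\section{Appendix: Proofs}

\subsection{Geometry of the profiles}

We use the following fact several times. Let $\omega$ be an analytic self-map of $\mC^+$, continuous up to $\mR$, with $\omega(iy)/(iy)\to1$ as $y\to\infty$. For real $t$, the function $1/(t-\omega)$ is the Stieltjes transform of a probability measure. Its absolutely continuous part has mass at most one, so
\begin{equation}
\label{eq:poisson}
\int_{\{\im\omega>0\}}\frac{\im\omega(x)}{|\omega(x)-t|^2}\,dx\le\pi .
\end{equation}

\begin{lemma}
\label{lem:geom}
Let $z,z'\notin\mR$, and put $w=w(z)$, $w'=w(z')$ and $c(w,w')=\int(w-s)^{-1}(w'-s)^{-1}d\mu(s)$. Let $g$ be scalar, bounded and measurable.
\begin{itemize}
\item[(i)] $\displaystyle\int f_zf_{z'}\,d\tF=\frac{1}{1-c(w,w')}-1=ww'\Big\{\int f_zf_{z'}\,dF-m(z)m(z')\Big\}$.
\item[(ii)] $\displaystyle\int\kappa_gf_z\,d\tF=\int\frac{g(t)\,dL(t)}{t-w}$, and $\displaystyle\int\kappa_g\,d\tF=\int g\,dL$.
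\item[(iii)] $\langle\kappa_g,\kappa_{g'}\rangle=\iint\calG(s,t)g(s)g'(t)\,dL(s)\,dL(t)$, where
\[
0\le\calG(s,t)\le\min\big\{4(s-t)^{-2},\ d_\gamma(s)^{-2},\ d_\gamma(t)^{-2}\big\}.
\]
\item[(iv)] If $d=d_{(1+\epsilon)\gamma}(t_0)>0$ and $g\ge0$ vanishes outside $[t_0-d,t_0+d]$, then
\[
\|\kappa_g\|\ge\frac{\sqrt\epsilon}{5d}\int g\,dL .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use $f_zf_{z'}=(f_z-f_{z'})/(z-z')$. The Stieltjes transforms of $\tF$ and $F$ are $w-z+a$ and $-1/w$, so both outer expressions equal $(w-w')/(z-z')-1$. By \eqref{eq:MP}, $z-z'=(w-w')\{1-c(w,w')\}$. The case $z=z'$ follows by continuity.

(ii) By linearity assume $0\le g(t)\le\gamma t^2$. The function $\int g(t)\{t-w(z)\}^{-1}dL(t)$ is the Stieltjes transform of a positive measure of mass $\int g\,dL$. The same holds with $\gamma t^2-g(t)$ in place of $g$, and the two measures add up to $\tF$. The first measure is thus absolutely continuous with respect to $\tF$. Stieltjes inversion shows that its density is $\kappa_g$.

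(iii) By Fubini's theorem, $\calG(s,t)=\int|w(x)-s|^{-2}|w(x)-t|^{-2}d\tF(x)$. By \eqref{eq:poisson}, $\int|w(x)-t|^{-2}d\tF\le1$ for every real $t$. The first bound follows from Minkowski's inequality and
\[
\frac{|s-t|}{|w-s|\,|w-t|}\le\frac1{|w-s|}+\frac1{|w-t|}.
\]
The other two follow because $w(x)\notin D_\gamma$, so that $|w(x)-t|\ge d_\gamma(t)$.

(iv) Some point outside $D_{(1+\epsilon)\gamma}$ lies at distance $d$ from $t_0$. Let $u$ be its real part and put $w=u+id$. Since $c_\gamma$ decreases in $|\im w|$, we have $c_\gamma(w)\le1/(1+\epsilon)$. So $w=w(z)$ for some $z\in\mC^+$, and (i) with $z'=\bar z$ gives $\|f_z\|^2\le1/\epsilon$. On the support of $g$ we have $|t-u|\le2d$, hence $\im\{1/(t-w)\}\ge1/(5d)$. Now apply (ii) and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
By Lemma \ref{lem:geom}(i), the map $f_z\mapsto w(z)\{f_z-m(z)\}$ preserves inner products. It commutes with complex conjugation. The functions $f_z$ span a dense subspace of $L^2$ of any finite measure on $\mR$, and $w(z)\ne0$. The map therefore extends to a unitary map onto $L_0^2(F)$.
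\end{proof}

The trace of a nonnegative definite matrix is at least its Frobenius norm. Hence, for every profile,
\begin{equation}
\label{eq:trace}
\Xi_\gamma(\tr g)\ge\Xi_\gamma(g).
\end{equation}

\subsection{Proof of Theorem \ref{thm:envelope}}

Under $H_0$ the law of $\bY_*$ is invariant under right rotations. We may therefore write
\[
\bY_*=\sqrt\nu\sum_{i\le p\wedge\nu}\sqrt{\lambda_i}\,u_iv_i^T ,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ and $V=[v_1,\dots,v_\nu]$ is Haar distributed and independent of the $\lambda_i$ and $u_i$. Put $\lambda_i=0$ for $p<i\le\nu$, and let $\calF$ consist of the first $q$ columns of $V^T$.

For a symmetric $p\times p$ matrix $\Gamma$ write $\Gamma_{ij}=u_i^T\Gamma u_j$. For a scalar continuous $g$, of any sign, take $\Gamma=\gamma^{-1}g(\Sigma_p)\Sigma_p^{-2}$. Let $M_g$ be the $\nu\times\nu$ matrix with entries $\sqrt{\lambda_i\lambda_j}\,\Gamma_{ij}$, padded with zeros if $p<\nu$. For $\nu\times\nu$ symmetric matrices put
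\[
\sigma_n(M,M')=\nu^{-1}\tr(MM')-\nu^{-2}\tr M\,\tr M'.
\]

\begin{lemma}
\label{lem:diag}
Let $M_g^{d}$ be the diagonal part of $M_g$. Under $H_0$, for continuous $f$, $g$ and $g'$,
\[
\sigma_n\big(M_g,\operatorname{diag}f(\lambda_i)\big)\stackrel{P}{\longrightarrow}\int f\,\calU\kappa_g\,dF,\qquad
\sigma_n(M_g^d,M_{g'}^d)\stackrel{P}{\longrightarrow}\langle\kappa_g,\kappa_{g'}\rangle .
\]
\end{lemma}

\begin{proof}
Consider the signed measure $\nu^{-1}\sum_i\lambda_i\Gamma_{ii}\delta_{\lambda_i}$. Its density with respect to the spectral distribution of $\bG$ is at most $\|\Gamma\|x$ in absolute value. By \eqref{eq:DE}, it converges weakly in probability to $\phi\,dF$, where $\phi(x)=O(x)$ and
\[
\int f_z\phi\,dF=\int\frac{g(t)\,dL(t)}{t\,(t-w)},\qquad \int\phi\,dF=\int\frac{g(t)}{t}\,dL(t).
\]
Since $m=-1/w$, it follows that $\int\phi\,\calU f_z\,dF=\int g(t)(t-w)^{-1}dL(t)$. By Lemma \ref{lem:geom}(ii), $\phi-\int\phi\,dF=\calU\kappa_g$. This proves the first limit. By polarization, the second reduces to
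\begin{equation}
\label{eq:msq}
\nu^{-1}\sum_i(\lambda_i\Gamma_{ii})^2\stackrel{P}{\longrightarrow}\int\phi^2\,dF .
\end{equation}

Let $A=\Sigma_p^{-1}$, and let $\mE_\lambda$ denote expectation given the eigenvalues. Given the eigenvalues, the frame $(u_i)$ has density proportional to $\exp(-\frac\nu2\sum_i\lambda_iA_{ii})$ with respect to the uniform law. Let $\partial$ be the derivative along the rotation of $u_i$ towards $u_j$, $i\neq j$. Then
\[
\partial\Gamma_{ii}=2\Gamma_{ij}=-\partial\Gamma_{jj},\qquad\partial\Gamma_{ij}=\Gamma_{jj}-\Gamma_{ii},
\]
and likewise for $A$. Integration by parts gives $\mE_\lambda\,\partial\Psi=\nu(\lambda_i-\lambda_j)\mE_\lambda(A_{ij}\Psi)$ for smooth $\Psi$. Put $\psi_i=\mE_\lambda A_{ii}$. The choices $\Psi=A_{ij}$ and $\Psi=\Gamma_{ij}(\Gamma_{jj}-\Gamma_{ii})$ yield
\begin{align}
\psi_j-\psi_i&=\nu(\lambda_i-\lambda_j)\,\mE_\lambda A_{ij}^2,\label{eq:ward1}\\
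\mE_\lambda(\Gamma_{ii}-\Gamma_{jj})^2&\le4\,\mE_\lambda\Gamma_{ij}^2+2\|\Gamma\|\,\nu|\lambda_i-\lambda_j|\,\mE_\lambda|A_{ij}\Gamma_{ij}|.\label{eq:ward2}
\end{align}
By \eqref{eq:ward1}, $\psi_i$ is monotone in $i$. It lies in $[0,1/\tau_-]$.

Split $(0,\infty)$ into bins $I$ of length $h$. For a nonempty bin, let $b_I$ be the number of eigenvalues in it, $o_I$ the oscillation of $\psi_i$ over it, and $\bar\Gamma_I$ the average of $\Gamma_{ii}$ over it. We have $\sum_j\Gamma_{ij}^2\le\|\Gamma\|^2$. Summing over pairs in the bin, \eqref{eq:ward1} and the Cauchy--Schwarz inequality give
\[
\sum_{i,j}\nu|\lambda_i-\lambda_j|\,\mE_\lambda|A_{ij}\Gamma_{ij}|\le(b_I^2o_I)^{1/2}(\nu hb_I)^{1/2}\|\Gamma\| .
\]
So \eqref{eq:ward2} gives
\[
\mE_\lambda\sum_{\lambda_i\in I}(\Gamma_{ii}-\bar\Gamma_I)^2=\frac1{2b_I}\sum_{i,j}\mE_\lambda(\Gamma_{ii}-\Gamma_{jj})^2\le\|\Gamma\|^2\big(2+\sqrt{\nu hb_Io_I}\big).
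\]
Now $\sum_Ib_I\le\nu$, and $\sum_Io_I\le1/\tau_-$ by monotonicity. The sum over all bins is therefore at most $\|\Gamma\|^2\{2(\lambda_1/h+1)+\nu\sqrt{h/\tau_-}\}$.

On the event that $\lambda_1$ is bounded, replacing each $\lambda_i\Gamma_{ii}$ by its bin average thus changes the left side of \eqref{eq:msq} by $O\{\sqrt h+1/(\nu h)\}$ in mean. For fixed $h$, the modified sum converges in probability to $\sum_I(\int_I\phi\,dF)^2/F(I)$, up to an error $O(h^2)$ from the bin next to zero. As $h\to0$ this tends to $\int\phi^2dF$, which proves \eqref{eq:msq}.
\end{proof}

\paragraph{Part (a).}
For a symmetric $\nu\times\nu$ matrix $M$ put $\bT_n[M]=\sqrt{\nu/2}\,(\calF^TM\calF-\nu^{-1}\tr M\,I_q)$. Then $\bT_n(f)=\bT_n[\operatorname{diag}f(\lambda_i)]$. The matrix $\calF$ has the law of $Z(Z^TZ)^{-1/2}$, with $Z$ standard Gaussian. Apply the central limit theorem for Gaussian quadratic forms to the traceless parts of finitely many matrices $M$ of bounded norm. It shows that the $\bT_n[M]$ are asymptotically jointly Gaussian, with the covariance structure of $\bT$ and with $\sigma_n$ in place of $\Cov_F$. We use this conditionally on the $\lambda_i$ and $u_i$.

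Let $\Lambda_g=d\mP_g/d\mP_0$, $\epsilon_n=\sqrt{2n}/p$ and $\eta_j=(\bY Q_n)^Te_j$. Under $\mP_g$ the $\eta_j$ are independent $\mathcal N(0,\tau_jI_q+\epsilon_ng(\tau_j))$. A Gaussian integral gives $\mE_0\Lambda_g^4=\exp\{O(p\epsilon_n^2)\}=O(1)$, uniformly over bounded sets of profiles. In particular $\mP_g$ is contiguous to $\mP_0$. A Taylor expansion gives, under $H_0$,
\[
\log\Lambda_g=\frac{\epsilon_n}2\sum_j\Big\{\frac{\eta_j^Tg(\tau_j)\eta_j}{\tau_j^2}-\frac{\tr g(\tau_j)}{\tau_j}\Big\}-\frac{s_g^2}2+o_P(1),\qquad s_g^2=\int\frac{\tr\{g(t)^2\}}{\gamma t^2}\,dL(t).
\]
Let $g_{ab}$ be an entry of $g$, with associated matrix $\Gamma$. Then $(\bY Q_n)^T\Gamma\,\bY Q_n=\nu\calF^TM_{g_{ab}}\calF$. Moreover $\tr M_{g_{ab}}=\tr(\bW\Gamma)=\tr(\Sigma_p\Gamma)+O_P(1)$, and $\gamma\epsilon_n\nu/2\sim\sqrt{\nu/2}$. Hence
\begin{equation}
\label{eq:loglik}
\log\Lambda_g=\sum_{a,b\le q}\big(\bT_n[M_{g_{ab}}]\big)_{ab}-s_g^2/2+o_P(1).
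\end{equation}
The Wishart identity
\[
\mE\tr\{(\bW\Gamma)^2\}=(1+\nu^{-1})\tr\{(\Sigma_p\Gamma)^2\}+\nu^{-1}\{\tr(\Sigma_p\Gamma)\}^2
\]
and the Gaussian Poincar\'e inequality show that $\sum_{a,b}\sigma_n(M_{g_{ab}},M_{g_{ab}})\to s_g^2$ in probability. Part (a) now follows from the first limit in Lemma \ref{lem:diag} and Le Cam's third lemma.

\paragraph{A second moment formula.}
Let $\varepsilon_i$ be independent random signs, and let $\bY_*^\varepsilon$ be obtained from $\bY_*$ by multiplying its $i$th term by $\varepsilon_i$. Under $H_0$ it has the same law as $\bY_*$, because the signs can be absorbed into $V$. It also equals $O\bY_*$ for a data-dependent orthogonal matrix $O$. Put $\bar\Lambda_g=\mE_\varepsilon\Lambda_g(\bY_*^\varepsilon)$. Then every bounded invariant statistic $\varphi$ satisfies
\begin{equation}
\label{eq:inv}
\mE_g\varphi=\mE_0(\varphi\bar\Lambda_g).
\end{equation}
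We claim that
\begin{equation}
\label{eq:second}
\mE_0(\bar\Lambda_g\bar\Lambda_{g'})\longrightarrow\exp\langle\kappa_g,\kappa_{g'}\rangle .
\end{equation}
Since the signs form a group, the left side equals $\mE_0\{\Lambda_g(\bY_*)\Lambda_{g'}(\bY_*^\varepsilon)\}$. Expansion \eqref{eq:loglik} holds for $\bY_*^\varepsilon$ with each $M$ replaced by $M^\varepsilon=(\varepsilon_i\varepsilon_jM_{ij})$. For matrices $M$ and $M'$ of bounded norm,
\[
\sigma_n(M,M'^{\varepsilon})=\sigma_n(M^d,M'^d)+\nu^{-1}\sum_{i\ne j}\varepsilon_i\varepsilon_jM_{ij}M'_{ij},
\]
and the last term has mean zero and variance $O(1/\nu)$. By Lemma \ref{lem:diag}, the two log-likelihood ratios are asymptotically jointly normal with covariance $\langle\kappa_g,\kappa_{g'}\rangle$. Each has limiting mean equal to minus half its limiting variance. The product of the two likelihood ratios is bounded in $L^2$, so \eqref{eq:second} follows.

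\paragraph{Part (b).}
Write $\Xi=\Xi_\gamma(g)$. If $\Xi=0$, then $\bar\Lambda_g\to1$ in $L^2$ and the claim follows from \eqref{eq:inv}. Otherwise choose continuous $f_{ab}=f_{ba}$ that approximate the entries of $\calU\kappa_g/\Xi$ in $L^2(F)$. Normalize them so that $U_n=\sum_{a,b}\bT_n(f_{ab})_{ab}$ is asymptotically $\mathcal N(0,1)$ under $H_0$. By part (a), $U_n\Rightarrow\mathcal N(\delta,1)$ under $\mP_g$, with $\delta$ as close to $\Xi$ as we wish. This proves the last assertion.

Let $\Psi(u)=\min\{\exp(\delta u-\delta^2/2),K\}$. By \eqref{eq:inv} and \eqref{eq:second},
\[
\lim_{K\to\infty}\lim_{n\to\infty}\mE_0\{\bar\Lambda_g-\Psi(U_n)\}^2=e^{\Xi^2}-e^{\delta^2}.
\]
With $b=\exp(\delta\xi_\alpha-\delta^2/2)$ we have $\varphi_n\Psi\le b\varphi_n+(\Psi-b)_+$. Hence $\limsup\mE_0\{\varphi_n\Psi(U_n)\}\le\Phi(-\xi_\alpha+\delta)$. Therefore
\[
\limsup\mE_g\varphi_n\le\Phi(-\xi_\alpha+\delta)+(e^{\Xi^2}-e^{\delta^2})^{1/2},
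\]
and we let $\delta\to\Xi$. \qed

\subsection{Proofs of Theorem \ref{thm:price} and Proposition \ref{prop:composite}}

\paragraph{Upper bound.}
Assume $J=J(\gamma)<\infty$. Let $t_1,\dots,t_J$ be the centers of a minimal cover, and partition $\supp L$ into Borel sets $S_j$ contained in the respective intervals. We have $|w(x)-t_j|\ge d_\gamma(t_j)$. So for $t\in S_j$ the ratio $|w(x)-t|/|w(x)-t_j|$ lies in $[1/2,3/2]$. For scalar $g\ge0$ put
\[
\kappa^\flat(x)=\sum_j|w(x)-t_j|^{-2}\int_{S_j}g\,dL .
\]
Then $\frac49\kappa^\flat\le\kappa_g\le4\kappa^\flat$. Thus $\langle\kappa_g,\kappa^\flat\rangle$ is at least $\frac14\|\kappa_g\|^2$ and at least $\frac49\|\kappa^\flat\|^2$. Taking the geometric mean gives $\langle\kappa_g,\kappa^\flat\rangle\ge\frac13\|\kappa_g\|\|\kappa^\flat\|$.

Let $\mathcal V$ be the span of the $J$ functions $|w(\cdot)-t_j|^{-2}$. We have shown that the projection of $\kappa_g$ on $\mathcal V$ has norm at least $\|\kappa_g\|/3$, for all $g\ge0$. Choose continuous $f_1,\dots,f_{J'}$, $J'\le J$, orthonormal in $L_0^2(F)$, such that the projection on their span is within $1/12$ in operator norm of the projection on $\calU\mathcal V$.

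Now let $g$ be a profile. By Theorem \ref{thm:envelope}(a), $q^{-1}\sum_j\{\tr\bT_n(f_j)\}^2$ converges under $\mP_g$ to a chi-square law with $J'$ degrees of freedom. Its noncentrality is zero under $H_0$, and by \eqref{eq:trace} it is at least $\Xi_\gamma(g)^2/(16q)$ in general. By Chebyshev's inequality, the level $\alpha$ chi-square test has power at least $\beta$ once the noncentrality exceeds a constant multiple of $\sqrt J$. This proves the upper bound in (a) and the sufficiency in (b).

\paragraph{Lower bound from nearly orthogonal profiles.}

\begin{lemma}
\label{lem:lower}
Let $g_1,\dots,g_M\ge0$ be scalar and continuous, with $\|\kappa_{g_j}\|=1$ and $\max_i\sum_j\langle\kappa_{g_i},\kappa_{g_j}\rangle\le R$. Then $\calP\gtrsim\sqrt{q/R}\,M^{1/4}$. A test $\varphi$ as in Proposition \ref{prop:composite} has $\calP(\varphi)\gtrsim\sqrt{qM/(rR)}$.
\end{lemma}

\begin{proof}
Put $r_{ij}=\langle\kappa_{g_i},\kappa_{g_j}\rangle\ge0$ and $\ell=\lceil\sqrt M\,\rceil$. Let $S$ be a uniform random subset of $\{1,\dots,M\}$ of size $\ell$, and let $\zeta_j$ be independent uniform unit vectors in $\mR^q$. Consider the random profile
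\[
g=b\sum_{j\in S}g_j\,\zeta_j\zeta_j^T,\qquad\text{where}\quad 16\,b^2R/q=\log\{1+(\beta-\alpha)^2\}.
\]
All cross terms in $\Xi_\gamma(g)^2$ are nonnegative, so $\Xi_\gamma(g)\ge b\sqrt\ell\ge bM^{1/4}$.

Let $g'$ be an independent copy of $g$. Then
\[
\langle\kappa_g,\kappa_{g'}\rangle=\sum_{i\in S}\zeta_i^TP_i\zeta_i,\qquad P_i=b^2\sum_{j\in S'}r_{ij}\zeta_j'\zeta_j'^T .
\]
The $P_i$ are nonnegative definite, with $\tr P_i\le b^2R\le q/4$ and $\sum_{i\le M}\tr P_i\le b^2R\ell$. Jensen's inequality, applied to the squared length of a standard Gaussian vector, gives
\[
\mE\{\exp(\zeta_i^TP_i\zeta_i)\mid g'\}\le\det(I_q-2P_i/q)^{-1/2}\le\exp(2\tr P_i/q)\le1+4\tr P_i/q .
\]
By Maclaurin's inequality, the mean of a product of nonnegative numbers over $S$ is at most the $\ell$th power of their average. Since $\ell^2\le4M$,
\[
\mE\exp\langle\kappa_g,\kappa_{g'}\rangle\le\Big(1+\frac{4b^2R\ell}{qM}\Big)^\ell\le\exp(16b^2R/q)=1+(\beta-\alpha)^2 .
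\]
By \eqref{eq:second} and dominated convergence, the average of $\bar\Lambda_g$ over the random profile has limiting null variance at most $(\beta-\alpha)^2$. By \eqref{eq:inv}, the average power of an invariant test of asymptotic level $\alpha$ is then asymptotically at most $\alpha+(\beta-\alpha)/2<\beta$. By Fatou's lemma, $\liminf\mE_g\varphi_n<\beta$ for some realization $g$. Thus $\calP\ge bM^{1/4}$.

For the second claim, let $\Pi$ be the projection on the span of the functions $\calU^{-1}(f_i-\int f_i\,dF)$, $i\le r$. The matrix $(r_{ij})$ has norm at most $R$, so $\sum_j\|\Pi\kappa_{g_j}\|^2\le rR$. Pick $j$ with $\|\Pi\kappa_{g_j}\|^2\le rR/M$. The profile $g=\rho g_j\zeta\zeta^T$, with $\zeta$ a unit vector, has $\Xi_\gamma(g)=\rho$. By Theorem \ref{thm:envelope}(a), the limit laws of $(\tr\bT_n(f_i))_{i\le r}$ under $\mP_0$ and $\mP_g$ are Gaussian with a common covariance. Their Mahalanobis distance is $\rho\|\Pi\kappa_{g_j}\|/\sqrt q$. The limiting power is therefore at most $\alpha+\rho\{rR/(qM)\}^{1/2}$.
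\end{proof}

\paragraph{Necessity in part (b).}
Let $\gamma\le\gamma_c$. Then $c_\gamma(t_0)\le1$ for some $t_0\in\supp L$. Take continuous $g_j\ge0$ with $\int g_j\,dL=1$ and supports shrinking to $t_0$. We claim that $\|\kappa_{g_j}\|\to\infty$.

If not, a subsequence of $\kappa_{g_j}$ converges weakly to some $\kappa\in L^2(\tF)$. By Lemma \ref{lem:geom}(ii), $\int\kappa f_z\,d\tF=1/\{t_0-w(z)\}$. For $v>0$ we have $c_v:=c_\gamma(t_0+iv)<1$, so $t_0+iv=w(z_v)$ for some $z_v\in\mC^+$. By Lemma \ref{lem:geom}(i), $\|f_{z_v}\|^2=c_v/(1-c_v)$, and hence
\begin{equation}
\label{eq:critical}
\frac{|\int\kappa f_{z_v}\,d\tF|^2}{\|f_{z_v}\|^2}=\frac{1-c_v}{c_vv^2}.
\end{equation}
If $c_\gamma(t_0)<1$, the right side diverges as $v\to0$, which is impossible. Suppose $c_\gamma(t_0)=1$. Then
\[
\frac{1-c_v}{v^2}=\int\frac{d\mu(s)}{(s-t_0)^2\{(s-t_0)^2+v^2\}}
\]
stays bounded away from zero as $v\to0$. On the other hand $\|f_{z_v}\|\to\infty$, and by \eqref{eq:MP} and dominated convergence $z_v$ tends to a real point $z_0$. So $f_{z_v}/\|f_{z_v}\|$ tends to zero uniformly outside each neighborhood of $z_0$. Since $\tF$ has no atoms, it tends to zero weakly. The left side of \eqref{eq:critical} then tends to zero, a contradiction. This proves the claim.

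The nonnegative unit vectors $\kappa_{g_j}/\|\kappa_{g_j}\|$ have $L^1$ norm $1/\|\kappa_{g_j}\|\to0$, so they tend to zero weakly. Choose a subsequence in which the $i$th and $j$th terms, $i\neq j$, have inner product at most $2^{-\max(i,j)}$. Lemma \ref{lem:lower} applies with $R=2$ and every $M$, so $\calP=\infty$.

\paragraph{Packings.}
Let $\gamma'>\gamma_c$. Choose a maximal family $t_1,\dots,t_M\in\supp L$ for which the intervals $I_j=[t_j-d_j/8,\,t_j+d_j/8]$, with $d_j=d_{\gamma'}(t_j)$, are disjoint. The family is finite because $d_{\gamma'}$ is bounded away from zero on $\supp L$. By maximality, each $t\in\supp L$ satisfies, for some $j$,
\[
|t-t_j|\le\{d_{\gamma'}(t)+d_j\}/8\le(2d_j+|t-t_j|)/8 .
\]
Thus $|t-t_j|\le d_j/2$, and $M\ge J(\gamma')$. For $j\ne i$ and $s\in I_j$ we have $d_i/8\le|s-t_i|\le2|t_i-t_j|$. Consequently
\begin{equation}
\label{eq:rows}
\sum_{j\ne i}\frac{d_id_j}{(t_i-t_j)^2}\le16\,d_i\int_{|s-t_i|\ge d_i/8}\frac{ds}{(s-t_i)^2}=256 .
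\end{equation}

\paragraph{Lower bound in part (a), and Proposition \ref{prop:composite}.}
Put $\gamma'=(1+\epsilon)\gamma$. If $\gamma'\le\gamma_c$, then $\calP=\infty$ by part (b), and there is nothing to prove. Otherwise take the packing above. Choose continuous $g_j\ge0$, vanishing outside $[t_j-d_j/16,\,t_j+d_j/16]$, with $\int g_j\,dL=1$. For $i\ne j$ the supports of $g_i$ and $g_j$ are at distance at least $|t_i-t_j|/2$. Lemma \ref{lem:geom}(iii) and (iv) give
\[
\langle\kappa_{g_i},\kappa_{g_j}\rangle\le\frac{16}{(t_i-t_j)^2},\qquad\|\kappa_{g_j}\|\ge\frac{\sqrt\epsilon}{5d_j}.
\]
By \eqref{eq:rows}, the functions $g_j/\|\kappa_{g_j}\|$ satisfy the hypothesis of Lemma \ref{lem:lower} with $R=1+400\cdot256/\epsilon$. That lemma gives the lower bound in Theorem \ref{thm:price}(a). With $\epsilon=1$ it also gives Proposition \ref{prop:composite}. \qed

\subsection{Proof of Theorem \ref{thm:test}}

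\paragraph{Part (a).}
Under $H_0$, $\widehat S$ is a function of the eigenvalues and of the squared row norms of $\calF$. Within a repeated eigenvalue only the total weight matters. The matrix $\calF$ is uniformly distributed and independent of the eigenvalues. Step 5 therefore uses the exact conditional null distribution.

\paragraph{The limiting curve.}
Put $w_n=-1/m_n$. Partial fractions give $w_n(z)=z-a_n+\int f_z\,d\tF_n$. Here $a_n$ is the mean of the $\lambda_i$, and $\tF_n$ is a positive measure on $[0,\lambda_1]$ whose mass is their variance. The equation in Step 3 becomes
\[
z=x-a_n+\int f_z\,d\tF_n .
\]
By the Schwarz lemma it has at most one solution in $\mC^+$. A solution satisfies $\int|f_z|^2d\tF_n=1$. So, when $\lambda_1$ is bounded, both $z_n(x)$ and $x$ range over a bounded set.

By \eqref{eq:MP}, the limiting equation $2z-w_\gamma(z)=x$ says that $w_\gamma(z)$ solves \eqref{eq:MP} at the point $x$ with $2\gamma$ in place of $\gamma$. Write $v(x)=\im w_{2\gamma}(x)$. By the facts in Section \ref{subsec:rmt}, the equation has a solution in $\mC^+$ exactly when $v(x)>0$. The solution is
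\[
z(x)=\{x+w_{2\gamma}(x)\}/2,\qquad y(x):=\im z(x)=v(x)/2 .
\]
It satisfies $w_\gamma(z(x))=w_{2\gamma}(x)$ and $c_\gamma(w_{2\gamma}(x))=1/2$. In particular $\|f_{z(x)}\|=1$.

\paragraph{The limit of $\widehat S$.}
Passing to subsequences, assume that under $H_0$, almost surely, $\lambda_1$ is bounded and $w_n\to w_\gamma$ locally uniformly on $\mC^+$. If $v(x)>0$, Hurwitz's theorem gives $z_n(x)\to z(x)$. If $v(x)=0$, there is eventually no solution with imaginary part at least $y_*$, since a limit point would solve the limiting equation. Now
\[
\widehat S=\frac1q\int\{\tr\bT_n(h_{n,x})\}^2dx,\qquad
h_{n,x}=\frac{\{y_n(x)-y_*\}_+^{1/2}}{y_n(x)}\,\im\{w_n(z_n(x))f_{z_n(x)}\}.
\]
The functions $h_{n,x}$ depend only on the eigenvalues. They are uniformly bounded and vanish for $x$ outside a bounded set. For each $x$ they converge uniformly to the corresponding deterministic function $h_x$, which depends continuously on $x$.

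Given the eigenvalues, $\mE_0\{\tr\bT_n(h)\}^2$ is at most a constant times $q\sup|h|^2$. We may therefore replace $h_{n,x}$ by $h_x$, and the integral by a Riemann sum, with an error that is arbitrarily small in probability. By contiguity this is also true under $\mP_g$.

Let $\xi$ be an isonormal Gaussian process on $L^2(\tF)$ and put $\kappa=\kappa_{\tr g}/\sqrt q$. Theorem \ref{thm:envelope}(a) and Lemma \ref{lem:iso} give, under $\mP_g$,
\[
\widehat S\Longrightarrow S_g=\int\big\{\xi(\im f_{z(x)})+\langle\kappa,\im f_{z(x)}\rangle\big\}^2\frac{\{y(x)-y_*\}_+}{y(x)^2}\,dx .
\]
The same argument shows that the conditional null law in Step 5 converges in probability to the law of $S_0$. Let $\calA$ be the nonnegative operator on $L^2(\tF)$ with kernel
\[
\calA(s,s')=\int\frac{\{y(x)-y_*\}_+}{|s-z(x)|^2\,|s'-z(x)|^2}\,dx .
\]
Then
\begin{equation}
\label{eq:moments}
\mE S_g=\tr\calA+\langle\kappa,\calA\kappa\rangle,\qquad
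\operatorname{Var}S_g\le\|\calA\|\,\big\{2\tr\calA+4\langle\kappa,\calA\kappa\rangle\big\}.
\end{equation}

\paragraph{The norm of $\calA$.}
Use $\|f_{z(x)}\|=1$, and apply \eqref{eq:poisson} to $\omega(\zeta)=\{\zeta+w_{2\gamma}(\zeta)\}/2$. This gives
\[
\int\calA(s,s')\,d\tF(s')\le\int\frac{y(x)\,dx}{|s-z(x)|^2}\le\pi .
\]
By Schur's test, $\|\calA\|\le\pi$.

\paragraph{The trace of $\calA$.}
Fix $x$ with $v=v(x)>0$. Put $w=w_{2\gamma}(x)$, $\delta=\operatorname{dist}(w,\supp L)$ and $\chi=1/2-c(w,w)$. Since $|c(w,w)|\le c_\gamma(w)=1/2$, we have $|\chi|^2\le\re\chi$. Also
\[
\re\chi=2v^2\int\frac{d\mu(s)}{|w-s|^4}\le\frac{v^2}{\delta^2}.
\]
Lemma \ref{lem:geom}(i) now gives
\[
\|\im f_{z(x)}\|^2=\frac12\re\Big\{2-\frac1{1/2+\chi}\Big\}=\frac{\re\chi+2|\chi|^2}{2\,|1/2+\chi|^2}\le\frac{6v^2}{\delta^2}.
\]
Let $t_j$ be the centers of a minimal cover at the ratio $2\gamma$. Since $|w-t_j|\ge d_{2\gamma}(t_j)$, we have $\delta\ge\min_j|w-t_j|/2$. By \eqref{eq:poisson},
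\[
\tr\calA\le\int\frac{\|\im f_{z(x)}\|^2}{y(x)}\,dx\le48\sum_j\int\frac{v(x)\,dx}{|w_{2\gamma}(x)-t_j|^2}\le48\pi J(2\gamma).
\]

\paragraph{The signal.}
Let $\kappa'$ be the function $\kappa_{\tr g}$ at the ratio $2\gamma$, and let $\Xi'=\Xi_{2\gamma}(\tr g)$. By Lemma \ref{lem:geom}(ii), $\langle\kappa_{\tr g},\im f_{z(x)}\rangle=v(x)\kappa'(x)$. Hence
\[
q\langle\kappa,\calA\kappa\rangle=4\int\{y(x)-y_*\}_+\,\kappa'(x)^2dx\ge2\pi\,\Xi'^2-4y_*\int_{\{v>0\}}\kappa'(x)^2dx .
\]
The set $\{v>0\}$ is bounded, and $d_*=\min_{\supp L}d_{2\gamma}$ is positive. Lemma \ref{lem:geom}(ii) at the ratio $2\gamma$ and the Cauchy--Schwarz inequality give
\[
\kappa'\le d_*^{-2}\int\tr g\,dL\le d_*^{-2}\sqrt{2|\mu|}\;\Xi' .
\]
So there is $y_0(L,\gamma)>0$ such that $\langle\kappa,\calA\kappa\rangle\ge\pi\,\Xi'^2/q$ for all $y_*\le y_0$ and all profiles $g$.

\paragraph{Part (b).}
By \eqref{eq:moments} and Chebyshev's inequality, the critical value in Step 5 is at most $\tr\calA+\mathcal K_\alpha\sqrt{J(2\gamma)}$ with probability tending to one, where $\mathcal K_\alpha$ depends only on $\alpha$. This holds under $\mP_0$, and by contiguity under $\mP_g$. A second use of Chebyshev's inequality shows that $\liminf\mE_g\varphi_n\ge\beta$ whenever
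\begin{equation}
\label{eq:suff}
\Xi_{2\gamma}(\tr g)\ge\mathcal K\sqrt q\,J(2\gamma)^{1/4}.
\end{equation}
Part (b) follows from \eqref{eq:trace}.

\paragraph{Part (c).}
The hypothesis implies $\gamma>\gamma_c$. Take the packing above with $\gamma'=\gamma$, and partition $\supp L$ into Borel sets $S_j\subset[t_j-d_j/2,\,t_j+d_j/2]$. For a profile $g$ put $b_j=d_j^{-1}\int_{S_j}\tr g\,dL$.

For $s\in S_i$ and $t\in S_j$ we have $d_\gamma(s)\ge d_i/2$ and $|t_i-t_j|\le3\max\{|s-t|,d_\gamma(s),d_\gamma(t)\}$. By Lemma \ref{lem:geom}(iii), $\calG(s,t)\le36/(t_i-t_j)^2$ if $i\ne j$, and $\calG(s,t)\le4/d_i^2$ if $i=j$. Schur's test with \eqref{eq:rows} gives
\[
\Xi_\gamma(\tr g)^2\lesssim\sum_jb_j^2 .
\]
At the ratio $2\gamma$, the restrictions of $\tr g$ to the sets $S_j$ have nonnegative inner products. Apply Lemma \ref{lem:geom}(iv) at that ratio to each of them, with $\epsilon=1$ and $d=d_{4\gamma}(t_j)\in[d_j,Rd_j]$. This gives
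\[
\Xi_{2\gamma}(\tr g)^2\ge\frac1{25R^2}\sum_jb_j^2 .
\]
Together with \eqref{eq:trace}, these bounds show that $\Xi_\gamma(g)\lesssim R\,\Xi_{2\gamma}(\tr g)$. The first inequality in (c) follows from \eqref{eq:suff}. The second is Theorem \ref{thm:price}(a) with $\epsilon=1$. \qed

\subsection{Details for Example \ref{exa}}

Each interval of a cover contributes at most $2$ to $\int dt/d_\gamma(t)$. Each interval of a packing contributes at least $2/9$, and all but at most two of them lie inside the support. This gives $J(\gamma)\asymp1+\int_{\supp L}dt/d_\gamma(t)$. To bound $d_\gamma$ from below, we use
\begin{equation}
\label{eq:mass}
c_\gamma(w)\ge\frac{\mu([t-r,t+r])}{4r^2}\qquad\text{for }|w-t|\le r .
\end{equation}

(a) We have $c_\gamma(t+iv)\le\min(\pi K^3\gamma/v,\ K^2\gamma/v^2)$. For $t\in\supp L$ we also have $\mu([t-r,t+r])\ge\gamma K^{-3}\min\{r,1/(2K)\}$. With \eqref{eq:mass}, these bounds give $d_\gamma\asymp\min(\gamma,\sqrt\gamma)$ on $\supp L$. Hence $J(\gamma)\asymp1+1/\gamma$.

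(b) Here $\mu(ds)=\gamma s\,ds/\log K$ on $[1,K]$. Splitting the integral \eqref{eq:c} at $s=6t$ gives
\[
c_\gamma(t+iv)\le\frac{36\gamma}{25}+\frac{6\pi\gamma t}{v\log K}.
\]
For $\gamma\le1/2$ this is below one at $v=70\gamma t/\log K$. For $t\in[1,K]$ and $r\le t/3$ we have $\mu([t-r,t+r])\ge\gamma tr/(2\log K)$. So \eqref{eq:mass} gives $d_\gamma(t)\ge\gamma t/(8\log K)$. Hence $J(\gamma)\asymp(\log K)^2/\gamma$.

(c) The integral $\int s^2(s-t)^{-2}dL(s)$ is infinite for $t\in[1,2)$. At $t=2$ it equals $\int_1^23s^2\,ds=7$.

\end{document}
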